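# First-Order Differential Dynamic Programming on SO(3): Sharp Convergence Rates for Minimum Kinetic Energy Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Differential Dynamic Programming on a Lie group keeps only the linear terms of the dynamics, it is observed to converge linearly. We ask how the shape of a rigid body determines the rate, and whether an optimal maneuver always attracts the iteration. We answer both questions for attitude control on $SO(3)$, with angular velocity as input and kinetic energy as running cost, in the limit of small time step and large terminal weight. Let $I_1\le I_2\le I_3\le I_1+I_2$ be the principal moments of inertia. Among all globally optimal maneuvers through a given angle, the rotation about the major axis has the worst local rate. The worst rate of the full step over all targets is
$$\frac{2I_3}{\sqrt{(I_1+I_2)^2+32I_1I_2}-(I_1+I_2)}.$$
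Consequently, full steps converge locally at every global minimizer if $(I_1+I_3)(I_2+I_3)<9I_1I_2$, and some global minimizers are unstable if the inequality is strictly reversed. We also find the constant step size with the best worst-case rate.

## I. Introduction

Differential Dynamic Programming (DDP) [2] converges quadratically near a nondegenerate solution [3], provided that the dynamics are expanded to second order. In practice the second-order terms are often dropped. The resulting first-order scheme is also known as iLQR [4].

Boutselis and Theodorou [1] derived DDP on Lie groups and compared the two schemes on a rigid satellite. The first-order scheme performed better in the early iterations but was not superlinear, and they proposed switching to the second-order scheme during the run. Teng *et al.* [5] also observed linear convergence of iLQR on $SO(3)$. These experiments raise a question about the body itself. Which rigid bodies can be handled by the first-order scheme alone, and how fast does it converge for them?

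The closest earlier result is due to Baumgärtner, Messerer and Diehl [6], who build on the Gauss–Newton theory of Bock [7]. They characterize the local rate of iLQR by two matrix inequalities, evaluated at the solution. Their criterion applies once a particular problem has been solved, and it does not say which problems satisfy it. Roulet *et al.* [8] give convergence guarantees under regularity hypotheses on the costs and the linearized dynamics, but not sharp rates for a mechanical system.

The rate is governed by the spectrum of the second variation. Agrachev [9] studied the asymptotics of such spectra, whereas the rate depends on the extreme eigenvalues. For axisymmetric bodies, Bates and Fassò [10] computed the conjugate points, and Podobryaev and Sachkov [11] determined the optimal motions. Conjugate points correspond to the eigenvalue $+1$ of the iteration. We will see that the first-order scheme loses stability through the eigenvalue $-1$, which optimality does not control.

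We consider the kinematic attitude problem with the kinetic energy as running cost. For small time steps and large terminal weights, we obtain the following results, which to our knowledge are new even for axisymmetric bodies.

- We prove a comparison theorem for every physically realizable inertia tensor. The spectral interval of the iteration at a globally optimal maneuver is contained in that of the major-axis rotation through the same angle. The proof does not require integrating Euler's equations.
- We compute the extremal interval for each angle. Over all targets it is $[-\rho_-,\rho_+]$, where
$$\rho_+=\frac{I_3}{I_1+I_2},\qquad \rho_-=\frac{2I_3}{\sqrt{(I_1+I_2)^2+32I_1I_2}-(I_1+I_2)}.\tag{1}$$
- We deduce the stability threshold $(I_1+I_3)(I_2+I_3)=9I_1I_2$ for full steps, and the best constant step size. For example, a homogeneous $1\times1\times3$ box has $\rho_-=5/4$, so some of its optimal maneuvers are unstable under full steps.

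The simulation in [1] uses torque inputs on $TSO(3)$. Our theorems concern the same algorithm but do not cover that model.

Section II fixes the notation. Section III derives the error dynamics of the scheme. Section IV treats rotations about the major axis, and Section V proves the comparison theorem. Section VI contains the convergence results, Section VII gives examples, and Section VIII concludes.

## II. Preliminaries and Notation

The facts on rigid bodies used below can be found in [12].

**Rotations.** We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $e_1,e_2,e_3$ for the standard basis, and $\widehat xy=x\times y$. We set $\mathrm{Rot}_i(\alpha)=\exp(\alpha\widehat{e_i})$. The rotation angle of $R\in SO(3)$ is $\angle R\in[0,\pi]$, and $R$ is a *half-turn* if $\angle R=\pi$. A unit quaternion $q$ representing $R$ satisfies $|\operatorname{Re}q|=\cos(\angle R/2)$.

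**Inertia.** The inertia tensor is $\mathbb I=\operatorname{diag}(I_1,I_2,I_3)$, and $a_i:=1/I_i$. The following is assumed throughout.

**Assumption II.1.** $0<I_1\le I_2\le I_3\le I_1+I_2$.

After ordering the axes, this holds for every mass distribution not contained in a line. We call $e_1$ the minor axis and $e_3$ the major axis.

**Free motions and optimal maneuvers.** A *free motion* is a solution of
$$\dot R=R\widehat\Omega,\qquad \mathbb I\Omega=R^\top p,\qquad R(0)=\mathrm{Id},\tag{2}$$
where the constant vector $p$ is the spatial angular momentum. The body momentum $P=R^\top p$ satisfies $\dot P=P\times\Omega$, and $\langle P,\Omega\rangle$ is constant.

An *optimal maneuver* to $R_d$ minimizes $\int_0^1\langle\mathbb I\Omega,\Omega\rangle\,dt$ among all curves from $\mathrm{Id}$ to $R_d$. It is a minimizing geodesic of the left-invariant metric defined by $\mathbb I$. Optimal maneuvers exist and are free motions. The minimum value is $d(R_d)^2$, where $d$ is the Riemannian distance from the identity.

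**Rates.** The *rate* of a smooth map at a fixed point is the spectral radius of its derivative there. If the rate is below one, the fixed point is locally attracting, and the rate is the worst asymptotic error reduction per iteration. If it exceeds one, the fixed point is unstable.

## III. Deriving the Error Dynamics of the First-Order Scheme

### A. Problem definition

Fix a horizon $H$, a time step $\Delta t=1/H$, a weight $w>0$ and a target $R_d$. We minimize over $U=(u^0,\dots,u^{H-1})\in\mathbb R^{3H}$ the cost
$$\begin{gathered}J(U)=\frac{\Delta t}{2}\sum_{k=0}^{H-1}\langle\mathbb Iu^k,u^k\rangle+F(R^H),\\ R^{k+1}=R^k\exp\big(\Delta t\,\widehat{u^k}\big),\qquad R^0=\mathrm{Id}.\end{gathered}\tag{3}$$
Here $F(R)=\frac w2\|\mathrm{Id}-R_d^\top R\|^2$, with the Frobenius norm. The transition map and the terminal cost are the reconstruction equation and the attitude penalty of [1]. Global minimizers exist because $J$ is coercive.

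### B. The first-order scheme

Given nominal controls $u^k$ with states $R^k$, write the perturbed states as $R^k\exp(\widehat{\eta^k})$. To first order,
$$\eta^{k+1}=\Phi^k\eta^k+B^k\delta u^k,\tag{4}$$
where $\Phi^k=\exp(-\Delta t\,\widehat{u^k})$ and $B^k=\int_0^{\Delta t}\exp(-s\,\widehat{u^k})\,ds$.

We use Algorithm 1 of [1] with the expansion (4). The backward pass starts from the gradient $\mathcal V_g^H$ and the Hessian $\mathcal V_{gg}^H$ of $\eta\mapsto F(R^H\exp\widehat\eta)$ at zero. It computes
$$\begin{aligned}
Q_u^k&=\Delta t\,\mathbb Iu^k+(B^k)^\top\mathcal V_g^{k+1},\\
Q_{uu}^k&=\Delta t\,\mathbb I+(B^k)^\top\mathcal V_{gg}^{k+1}B^k,\qquad Q_{gu}^k=(B^k)^\top\mathcal V_{gg}^{k+1}\Phi^k,\\
\mathcal V_g^k&=(\Phi^k)^\top\mathcal V_g^{k+1}-(Q_{gu}^k)^\top(Q_{uu}^k)^{-1}Q_u^k,\\
\mathcal V_{gg}^k&=(\Phi^k)^\top\mathcal V_{gg}^{k+1}\Phi^k-(Q_{gu}^k)^\top(Q_{uu}^k)^{-1}Q_{gu}^k.
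\end{aligned}\tag{5}$$
The forward pass applies the corrections
$$\delta u^k=-\gamma(Q_{uu}^k)^{-1}Q_u^k-(Q_{uu}^k)^{-1}Q_{gu}^k\eta^k\tag{6}$$
to the nonlinear dynamics, with a step size $\gamma\in(0,1]$. We denote the new control sequence by $\mathcal T_\gamma(U)$. The line search of [1] first tries the *full step* $\gamma=1$, and accepts it if the cost does not increase.

### C. Linearization about a solution

Identify $U$ with a step function $u$ on $[0,1]$. The solution of $\dot R=R\widehat u$, $R(0)=\mathrm{Id}$, satisfies $R(k\Delta t)=R^k$. Define a vector $p$ and a symmetric matrix $S$ by
$$F\big(\exp(\widehat z)R(1)\big)=F(R(1))-\langle p,z\rangle+\tfrac12\langle Sz,z\rangle+O(|z|^3).$$
Since $F(R)=w\big(3-\operatorname{tr}(RR_d^\top)\big)$, we have
$$S=w\big((\operatorname{tr}E)\,\mathrm{Id}-\tfrac12(E+E^\top)\big),\qquad E=R(1)R_d^\top.\tag{7}$$
For a step function $v$ on the same grid, set $\zeta_v(t)=\int_0^tRv\,ds$ and
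$$\begin{aligned}M_U(v)&=\int_0^1\langle\mathbb Iv,v\rangle\,dt+\langle S\zeta_v(1),\zeta_v(1)\rangle,\\ N_U(v)&=\int_0^1\langle p,\zeta_v\times\dot\zeta_v\rangle\,dt.\end{aligned}\tag{8}$$
We use the same symbols for the symmetric matrices of these quadratic forms. The next lemma specializes the rate characterization of [6] to problem (3).

**Lemma III.1.** *Let $U_*$ be a stationary point of $J$ at which $S$ is positive definite. Then $\mathcal T_\gamma$ is smooth near $U_*$, fixes $U_*$, and satisfies*
$$\mathsf D\mathcal T_\gamma(U_*)=(1-\gamma)\,\mathrm{Id}+\gamma\,C,\qquad C:=M_{U_*}^{-1}N_{U_*}.\tag{9}$$
*The Hessian of $J$ at $U_*$ is $M_{U_*}-N_{U_*}$.*

*Proof.* Let $R_v$ be the trajectory of $u+v$. Then $Y=R_vR^\top$ satisfies $\dot Y=Y\,\widehat{Rv}$ and $Y(0)=\mathrm{Id}$. Two Picard iterations give $Y(t)=\exp(\widehat{z(t)})$, with
$$z(t)=\zeta_v(t)+\frac12\int_0^t\zeta_v\times\dot\zeta_v\,ds+O(|v|^3).$$
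Hence
$$J(U+v)=J(U)+\int_0^1\langle\mathbb Iu-R^\top p,v\rangle\,dt+\tfrac12(M_U-N_U)(v)+O(|v|^3).\tag{10}$$
The same expansion shows that (4), with $\delta u=v$ and $\eta^0=0$, has the solution $\eta^k=(R^k)^\top\zeta_v(k\Delta t)$.

It follows that (5) is the Riccati recursion for minimizing the quadratic model (10) with $N_U$ omitted. Near $U_*$ the matrix $S$ is positive definite, and so are all $Q_{uu}^k$. The minimizer of the model is $v_U=-M_U^{-1}\nabla J(U)$. By linearity, applying (6) to the linear dynamics (4) produces $\gamma v_U$.

At $U_*$ we have $v_U=0$, so all $Q_u^k$ vanish. They are therefore $O(|U-U_*|)$ nearby. By induction on $k$, the nonlinear forward pass differs from the linear one by $O(|U-U_*|^2)$. Thus
$$\mathcal T_\gamma(U)=U-\gamma M_U^{-1}\nabla J(U)+O(|U-U_*|^2),$$
and (9) follows from (10). ∎

The matrix $C$ is self-adjoint with respect to $M_{U_*}$. Its eigenvalues are real, and the extreme ones are the extreme values of $N_{U_*}/M_{U_*}$.

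### D. Small time steps and large terminal weights

For a free motion $R$ on $[0,T]$ with momentum $p$, and $\zeta$ in the Sobolev space $H_0^1([0,T];\mathbb R^3)$, define
$$M(\zeta)=\int_0^T\langle\mathbb IR^\top\dot\zeta,R^\top\dot\zeta\rangle\,dt,\qquad N(\zeta)=\int_0^T\langle p,\zeta\times\dot\zeta\rangle\,dt,\tag{11}$$
and
$$\lambda_\pm(R)=\sup_{\zeta\ne0}\frac{\pm N(\zeta)}{M(\zeta)}\ge0.$$
Traversing the motion over $[0,cT]$ replaces $p$ by $p/c$ and divides both forms by $c$. So $\lambda_\pm$ do not depend on the time scale.

**Lemma III.2.** *Consider a sequence of problems (3) with $H_j\to\infty$, $w_j\to\infty$ and targets $R_{d,j}\to R_d$. Let $U_j$ be global minimizers. Then Lemma III.1 applies at $U_j$ for all large $j$. Moreover, there is an optimal maneuver $R$ to $R_d$ such that, along a subsequence, the largest and smallest eigenvalues of $C$ converge to $\lambda_+(R)$ and $-\lambda_-(R)$, respectively.*

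*Proof.* See Appendix A. ∎

No relation between $H_j$ and $w_j$ is required.

## IV. Rotations About the Major Axis

We first check that these rotations are globally optimal.

**Lemma IV.1.** *For $0<\theta<\pi$, the only optimal maneuver to $\mathrm{Rot}_3(\theta)$ is $\mathrm{Rot}_3(\theta t)$. For $\theta=\pi$, the optimal maneuvers are $\mathrm{Rot}_3(\pi t)$ and $\mathrm{Rot}_3(-\pi t)$, and they have the same values of $\lambda_+$ and of $\lambda_-$.*

*Proof.* Put $c_i=\frac12(I_1+I_2+I_3)-I_i$. Then $c_1,c_2>0$, $c_3\ge0$, $c_1+c_2=I_3$, and
$$\langle\mathbb I\Omega,\Omega\rangle=\sum_{i=1}^3c_i|\dot Re_i|^2.$$
Each of the curves $Re_1$, $Re_2$ joins two points at distance $\theta$ on the unit sphere. The integral of the left-hand side is therefore at least $I_3\theta^2$, and $\mathrm{Rot}_3(\theta t)$ attains this value. Equality forces both curves to be shortest arcs with constant speed. This proves uniqueness for $\theta<\pi$.

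For $\theta=\pi$, equality gives $Re_i=\cos(\pi t)e_i+\sin(\pi t)f_i$ for $i=1,2$, with unit vectors $f_i\perp e_i$. Since $Re_1\perp Re_2$,
$$\langle f_1,e_2\rangle=-\langle f_2,e_1\rangle,\qquad\langle f_1,f_2\rangle=0.$$
The first identity shows that the third components of $f_1$ and $f_2$ have equal absolute values. The second shows that their product is zero. So both vanish, and $R=\mathrm{Rot}_3(\pm\pi t)$.

Finally, let $A=\mathrm{Rot}_1(\pi)$. The substitution $(R,p,\zeta)\mapsto(ARA^\top,Ap,A\zeta)$ exchanges the two motions and preserves (11). ∎

Next we introduce a planar eigenvalue problem. Let
$$K=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad W(\tau)=\frac1{I_3}\,e^{\tau K}\begin{bmatrix}I_1&0\\0&I_2\end{bmatrix}e^{-\tau K}.$$
For $z\in H_0^1([0,\theta];\mathbb R^2)$, define
$$\mathsf m(z)=\int_0^\theta\langle Wz',z'\rangle\,d\tau,\qquad\mathsf n(z)=\int_0^\theta\langle Kz,z'\rangle\,d\tau,\qquad\mu_\pm(\theta)=\sup_{z\ne0}\frac{\pm\mathsf n(z)}{\mathsf m(z)}.\tag{12}$$
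Circles of either orientation show that $\mu_\pm>0$. Extension by zero shows that both functions are nondecreasing.

Parametrize the major-axis rotation through $\theta$ so that $p=e_3$, and put $\tau=t/I_3$ and $z=(\zeta_1,\zeta_2)$. Then $N(\zeta)=\mathsf n(z)$ and $M(\zeta)=\mathsf m(z)+I_3\int\dot\zeta_3^2\,dt$. Therefore
$$\lambda_\pm\big(\mathrm{Rot}_3(\theta\,\cdot)\big)=\mu_\pm(\theta).\tag{13}$$

**Lemma IV.2.** *The numbers $\mu_+(\theta)$ and $-\mu_-(\theta)$ are the largest and smallest real roots $\lambda\neq0$ of*
$$\cos\theta\cos\omega\theta-\frac{b_1+b_2}{2}\,\sin\theta\,\frac{\sin\omega\theta}{\omega}=1,\tag{14}$$
*where $b_i=I_3/(\lambda I_i)-1$ and $\omega^2=b_1b_2$. The functions $\cos\omega\theta$ and $(\sin\omega\theta)/\omega$ are read as entire functions of $\omega^2$. In particular, $\mu_\pm(\pi)=\rho_\pm$, with $\rho_\pm$ given by (1).*

*Proof.* The form $\mathsf n$ defines a compact self-adjoint operator with respect to $\mathsf m$. Its extreme eigenvalues are $\mu_+$ and $-\mu_-$. A function $z$ is an eigenfunction with eigenvalue $\lambda\neq0$ exactly when $\lambda Wz'-Kz$ is constant. In that case $\nu=Wz'$ satisfies
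$$\lambda\nu'=KW^{-1}\nu,\qquad\nu(\theta)=\nu(0).$$
Conversely, a nonzero solution of this problem gives the eigenfunction $z=-\lambda K(\nu-\nu(0))$.

Substituting $\nu=e^{\tau K}y$ gives $y'=Ly$, where $L=K\operatorname{diag}(b_1,b_2)$. Thus $\lambda$ is an eigenvalue exactly when $e^{\theta K}e^{\theta L}$ has the eigenvalue one. This matrix has determinant one, so the condition is that its trace equals two. Since $L^2=-\omega^2\mathrm{Id}$, we have
$$e^{\theta L}=\cos\omega\theta\;\mathrm{Id}+\frac{\sin\omega\theta}{\omega}L.$$
Together with $\operatorname{tr}K=\operatorname{tr}L=0$ and $\operatorname{tr}(KL)=-(b_1+b_2)$, this gives (14).

At $\theta=\pi$, equation (14) says that $b_1b_2=l^2$ for an odd positive integer $l$. With $\sigma=I_1+I_2$, this is
$$(l^2-1)I_1I_2\lambda^2+\sigma I_3\lambda-I_3^2=0.\tag{15}$$
For $l=1$ the only root is $I_3/\sigma$. For $l\ge3$ the roots are
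$$\frac{2I_3}{\sigma\pm\sqrt{\sigma^2+4(l^2-1)I_1I_2}}.$$
The largest root occurs at $l=1$ and the smallest at $l=3$. ∎

Since $32I_1I_2\le8\sigma^2$, we have $\rho_+\le\rho_-$. Equation (15) with $l=3$ also gives
$$\operatorname{sign}(\rho_--1)=\operatorname{sign}\big((I_1+I_3)(I_2+I_3)-9I_1I_2\big).\tag{16}$$

## V. A Comparison Theorem for Optimal Maneuvers

A general optimal maneuver has a moving rotation axis, and the coefficients in (11) involve elliptic functions. We compare it with (12) by using the precession angle of the minor axis as a clock. The main point is that this angle never exceeds the net rotation angle of the maneuver.

The first lemma uses a reversal symmetry. For axisymmetric bodies, its conclusion is contained in [11].

**Lemma V.1.** *An optimal maneuver is not a half-turn at any interior time.*

*Proof.* Suppose $R(t_0)$ is a half-turn, with $0<t_0<1$. The curve $\widetilde R(t)=R(t_0)^\top R(t_0-t)$ joins $\mathrm{Id}$ to $R(t_0)^\top=R(t_0)$. It has the same energy as $R$ on $[0,t_0]$. Replacing this piece of $R$ by $\widetilde R$ gives another optimal maneuver, which agrees with $R$ after $t_0$. Uniqueness for the geodesic equation gives $\widetilde R=R$ on $[0,t_0]$.

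Now lift both curves to unit quaternions, starting at $1$. The lifts end at $q(t_0)$ and at $q(t_0)^{-1}=-q(t_0)$, a contradiction. ∎

**Lemma V.2.** *Let $R$ be a free motion on $[0,T]$ with $|p|=1$. Suppose $R(t)$ is not a half-turn for $t<T$. Then there are a smooth function $\varphi$ with $\varphi(0)=0$ and unit vectors $n(t)=\exp(\varphi(t)\widehat p)\,n(0)$ perpendicular to $p$ such that:*

*(a) $\dot\varphi\ge1/I_3$;*

*(b) $\varphi(T)\le\angle R(T)$;*

*(c) $\langle\mathbb IR^\top v,R^\top v\rangle\ge I_1\langle v,n\rangle^2+I_2\langle v,p\times n\rangle^2$ for all $t$ and all $v\in\mathbb R^3$.*

*Proof.* Let $b=Re_1$. We will choose $n$ so that $p\times n\perp b$. Then (c) holds, because
$$\begin{aligned}\langle\mathbb IR^\top v,R^\top v\rangle&\ge I_1|v|^2+(I_2-I_1)\big(|v|^2-\langle v,b\rangle^2\big)\\&\ge I_1\big(\langle v,n\rangle^2+\langle v,p\times n\rangle^2\big)+(I_2-I_1)\langle v,p\times n\rangle^2.\end{aligned}$$

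If $P=\pm e_1$ at some time, then $P$ is constant, $b=\pm p$ and $R(t)=\mathrm{Rot}_1(\pm a_1t)$. The hypothesis gives $\angle R(T)=a_1T$. We take $\varphi=a_3t$ and any unit vector $n(0)\perp p$.

Otherwise $|P_1|<1$ at all times. Let $n$ be the normalized projection of $b$ onto $p^\perp$. Put $h=\langle P,\Omega\rangle\le a_1$. The vector $n$ turns about $p$ at the rate
$$\dot\varphi=\frac{\langle p,b\times\dot b\rangle}{1-P_1^2}=\frac{h-a_1P_1^2}{1-P_1^2}=\frac{a_2P_2^2+a_3P_3^2}{P_2^2+P_3^2}\ge a_3.$$
This proves (a).

For (b) we use Euler angles. For a suitable constant rotation $A$ with $Ap=e_1$, we can write
$$AR(t)=\mathrm{Rot}_1(\varphi)\,\mathrm{Rot}_2(\beta)\,\mathrm{Rot}_1(\chi_0+\chi),$$
with $\cos\beta=P_1$, $0<\beta<\pi$ and $\chi(0)=0$. From $\Omega_1=\dot\chi+\dot\varphi\cos\beta$ we obtain
$$\dot\chi=\frac{(a_1-h)P_1}{1-P_1^2}.\tag{17}$$
Appendix B shows that the inequality $I_3\le I_1+I_2$ implies
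$$\chi(t)\,\big(P_1(0)+P_1(t)\big)\ge0\qquad\text{for }0\le t\le\pi I_3.\tag{18}$$

A quaternion representing $AR(t)$ is
$$q(t)=\cos\tfrac\beta2\;e^{\mathbf i(\varphi+\chi_0+\chi)/2}+\sin\tfrac\beta2\;e^{\mathbf i(\varphi-\chi_0-\chi)/2}\,\mathbf j.$$
With $\beta_0=\beta(0)$, the function $c(t)=\operatorname{Re}\big(q(0)^{-1}q(t)\big)$ therefore equals
$$c=\cos\frac{\beta-\beta_0}2\cos\frac\varphi2\cos\frac\chi2-\cos\frac{\beta+\beta_0}2\sin\frac\varphi2\sin\frac\chi2.\tag{19}$$
By hypothesis $c>0$ on $[0,T)$, and hence $c(T)=\cos(\angle R(T)/2)$.

Let $[0,t_*]$ be the largest initial subinterval of $[0,T]$ on which $\varphi\le\pi$ and $|\chi|\le\pi$. By (a), $t_*\le\pi I_3$, so (18) applies there. The identity
$$P_1(0)+P_1(t)=2\cos\frac{\beta+\beta_0}2\cos\frac{\beta-\beta_0}2$$
shows that $\cos\frac{\beta+\beta_0}2$ has the sign of $P_1(0)+P_1(t)$. So the product subtracted in (19) is nonnegative, and
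$$c\le\cos\frac\varphi2\cos\frac\chi2\qquad\text{on }[0,t_*].\tag{20}$$
If $t_*<T$, the right-hand side vanishes at $t_*$, which contradicts $c(t_*)>0$. Thus $t_*=T$. Now (20) gives $\cos(\angle R(T)/2)\le\cos(\varphi(T)/2)$, and (b) follows. ∎

**Theorem V.1.** *Under Assumption II.1, every optimal maneuver $R$ to a target with rotation angle $\theta\in(0,\pi]$ satisfies*
$$\frac{I_1}{I_3}\,\frac{\theta}{2\pi}\le\lambda_\pm(R)\le\mu_\pm(\theta).$$
*Both upper bounds are attained when the target is $\mathrm{Rot}_3(\theta)$.*

*Proof.* Rescale time so that $|p|=1$, and let $[0,T]$ be the new interval. By Lemma V.1, we may apply Lemma V.2. Identify $p^\perp$ with $\mathbb R^2$ through the basis $n(0)$, $p\times n(0)$. The map $v\mapsto p\times v$ then becomes $K$.

Given $\zeta\in H_0^1$, let $z$ be its projection onto $p^\perp$, regarded as a function of $\tau=\varphi(t)$. By (b), we can extend $z$ by zero to an element of $H_0^1([0,\theta];\mathbb R^2)$. The integral $N(\zeta)$ depends only on the projection and is invariant under reparametrization, so $N(\zeta)=\mathsf n(z)$. By (c) and (a),
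$$\begin{aligned}M(\zeta)&\ge\int_0^{\varphi(T)}\dot\varphi\,\big(I_1\langle z',n\rangle^2+I_2\langle z',Kn\rangle^2\big)\,d\tau\\&\ge\int_0^{\varphi(T)}\langle Wz',z'\rangle\,d\tau=\mathsf m(z).\end{aligned}$$
Consequently
$$\pm N(\zeta)\le\mu_\pm(\theta)\,\mathsf m(z)\le\mu_\pm(\theta)\,M(\zeta).$$
Equality for the target $\mathrm{Rot}_3(\theta)$ follows from Lemma IV.1 and (13).

For the lower bound, let $\zeta$ traverse a circle of length $T$ in $p^\perp$ at unit speed, starting at the origin. Then $M(\zeta)\le I_3T$, and $N(\zeta)=\pm T^2/(2\pi)$ according to the orientation. Finally, $\theta\le\int_0^T|\Omega|\,dt\le T/I_1$. ∎

**Remark V.1.** The comparison extends to the whole spectrum. The map $\zeta\mapsto z$ is linear, and it is injective on every subspace where $N$ is definite. By the min–max principle, the $l$-th largest positive eigenvalue of $N$ relative to $M$ is at most that of $\mathsf n$ relative to $\mathsf m$. The same holds for $-N$ and $-\mathsf n$.

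## VI. Convergence Analysis

We now return to the discrete algorithm.

**Theorem VI.1.** *Let Assumption II.1 hold, and fix $\theta\in(0,\pi]$ and $\varepsilon>0$. There are $H_0$, $w_0$ and a neighborhood $\mathcal N$ of $\mathrm{Rot}_3(\theta)$ with the following property. For all $H\ge H_0$, $w\ge w_0$, every target $R_d$ and every global minimizer of (3), formula (9) holds, and:*

*(i) if $\angle R_d\le\theta$, the spectrum of $C$ lies in $[-\mu_-(\theta)-\varepsilon,\ \mu_+(\theta)+\varepsilon]$;*

*(ii) if $R_d\in\mathcal N$, the extreme eigenvalues of $C$ are within $\varepsilon$ of $-\mu_-(\theta)$ and $\mu_+(\theta)$, respectively;*

*(iii) each of $C$ and $-C$ has an eigenvalue at least $I_1\angle R_d/(2\pi I_3)-\varepsilon$.*

*Proof.* Suppose the statement is false. Then there are problems with $H_j,w_j\to\infty$ and global minimizers at which one fixed assertion fails. In the case of (ii), their targets can be chosen to converge to $\mathrm{Rot}_3(\theta)$. In the other cases we pass to a subsequence of convergent targets.

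By Lemma III.2, formula (9) holds for large $j$. Along a subsequence, the extreme eigenvalues converge to $\lambda_+(R)$ and $-\lambda_-(R)$, where $R$ is an optimal maneuver to the limiting target.

A failure of (i) or (iii) now contradicts Theorem V.1 and the monotonicity of $\mu_\pm$. If the limiting target is the identity, we use instead that $p=0$ and $\lambda_\pm=0$. A failure of (ii) contradicts Lemma IV.1 and (13). ∎

Part (iii) shows that linear convergence is not a discretization effect. For a fixed target $R_d\ne\mathrm{Id}$, the rate stays bounded away from zero as $H,w\to\infty$, for every $\gamma\in(0,1]$.

**Corollary VI.1.** *Under Assumption II.1, the following hold for all sufficiently large $H$ and $w$.*

*(i) Suppose $(I_1+I_3)(I_2+I_3)<9I_1I_2$. Then every global minimizer of (3), for every target, is locally attracting for $\mathcal T_1$. Near such a minimizer the line search always accepts the full step.*

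*(ii) Suppose $(I_1+I_3)(I_2+I_3)>9I_1I_2$. Then, for all targets in a fixed neighborhood of $\mathrm{Rot}_3(\pi)$, every global minimizer is unstable for $\mathcal T_1$. The line search rejects the full step at points arbitrarily close to it.*

*Proof.* Apply Theorem VI.1 with $\theta=\pi$ and small $\varepsilon$, and recall (16) and $\rho_+\le\rho_-$. In case (i) all eigenvalues of $C$ lie in $(-1,1)$. In case (ii) one eigenvalue is less than $-1$. This proves the statements on stability.

Let $x_i$ be the coordinates of $U-U_*$ in an $M_{U_*}$-orthonormal eigenbasis of $C$, with eigenvalues $\lambda_i$. Lemma III.1 gives
$$J(\mathcal T_1(U))-J(U)=-\frac12\sum_i(1-\lambda_i)(1-\lambda_i^2)\,x_i^2+O(|x|^3).$$
In case (i) this is negative for all small $x\ne0$. In case (ii) it is positive for small nonzero displacements along an eigenvector with $\lambda_i<-1$. ∎

**Corollary VI.2.** *Let Assumption II.1 hold and fix $\gamma\in(0,1]$. As $H,w\to\infty$, the supremum of the rate of $\mathcal T_\gamma$, over all targets and all global minimizers, converges to*
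$$r(\gamma)=\max\{1-\gamma(1-\rho_+),\ \gamma(1+\rho_-)-1\}.$$
*In particular, $r(1)=\rho_-$. The function $r$ is minimized at*
$$\gamma_*=\frac{2}{2+\rho_--\rho_+},\qquad\text{where}\qquad r(\gamma_*)=\frac{\rho_-+\rho_+}{2+\rho_--\rho_+}.\tag{21}$$

*Proof.* By (9), the eigenvalues of $\mathsf D\mathcal T_\gamma$ are $1-\gamma(1-\lambda)$, where $\lambda$ ranges over the spectrum of $C$. The limit follows from Theorem VI.1(i) and (ii) with $\theta=\pi$. The first term in the maximum is nonincreasing in $\gamma$, and the second is increasing. They agree at $\gamma_*$, and $\gamma_*\le1$ because $\rho_+\le\rho_-$. ∎

**Remark VI.1.** The condition of Corollary VI.1(i) holds whenever $I_3<2I_1$. The constant $2$ cannot be increased. Indeed, a flat plate has $I_3=I_1+I_2$, and then
$$(I_1+I_3)(I_2+I_3)-9I_1I_2=2(I_2-I_1)^2.$$
Every plate with $I_1\neq I_2$ thus falls under case (ii), and $I_3/I_1$ can be arbitrarily close to $2$.

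## VII. Examples

Table I evaluates (1) and (21) for several bodies. Its entries are limiting values computed from the formulas, not simulation results. The second row uses the inertia tensor of [1] in the kinematic problem (3).

**Table I.** Worst-case rates over all targets.

| Body | $(I_1,I_2,I_3)$, up to scale | $\rho_+$ | Full-step rate $\rho_-$ | $\gamma_*$ | $r(\gamma_*)$ |
|---|---|---|---|---|---|
| Sphere or cube | $(1,1,1)$ | $1/2$ | $1/2$ | $1$ | $1/2$ |
| Satellite of [1] | $(10,11.1,13)$ | $0.616$ | $0.617$ | $0.999$ | $0.616$ |
| $1\times1\times2$ box | $(2,5,5)$ | $0.714$ | $0.819$ | $0.950$ | $0.729$ |
| $1\times1\times3$ box | $(1,5,5)$ | $5/6$ | $5/4$ | $24/29$ | $25/29$ |

*Equal moments:* Equation (14) reduces to $\cos(\theta/\lambda)=1$, so the two bounds of Theorem V.1 coincide. The limiting rate of the full step is $\theta/(2\pi)$, the fraction of a revolution that the body has to turn.

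*Boxes:* A homogeneous $1\times1\times\ell$ box with $\ell\ge1$ has $I_2=I_3=\kappa I_1$, where $\kappa=(1+\ell^2)/2$. The threshold is $\kappa=7/2$, that is, $\ell=\sqrt6$. The proportions of a 2U CubeSat lie on the stable side, and those of a 3U CubeSat do not.

*Slender bodies:* As $\kappa\to\infty$, we have $\rho_-\sim\kappa/8$ and $1-r(\gamma_*)\sim16/\kappa^2$. Damping restores local convergence, but with the best constant step the worst-case number of iterations per digit grows like $\kappa^2$.

## VIII. Conclusion

We determined the worst local rate of first-order DDP for minimum kinetic energy attitude maneuvers, in the limit of small time step and large terminal weight. The rotation about the major axis is extremal for every physical body and every angle. This gives a test, using only the inertia tensor, for whether full first-order steps can finish the optimization for every target. Beyond the threshold, some targets require a modification of the full step, such as damping or the second-order terms of [1].

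The case of equality in Corollary VI.1 is not decided by our limit argument, and the proof gives no explicit values of $H_0$ and $w_0$. It would also be interesting to know whether the major axis remains extremal under torque control on $TSO(3)$, where optimal trajectories are no longer free motions.

## Appendix A: Proof of Lemma III.2

We write $u_j,R_j,p_j,S_j,M_j,N_j$ for the objects of Section III-C at $U_j$. Let $\Pi_j$ be the operator that averages a function over each grid interval.

*Step 1: a bound on the cost.* Let $\Gamma_j$ be an optimal maneuver to $R_{d,j}$. Its body velocity $\Omega_j$ and the derivative $\dot\Omega_j$ are bounded uniformly in $j$. For large $j$, the controls
$$\widehat{u^k}=H_j\log\big(\Gamma_j(k/H_j)^\top\,\Gamma_j((k+1)/H_j)\big)$$
reach $R_{d,j}$ exactly and differ from $\Omega_j$ by $O(1/H_j)$. Hence
$$J(U_j)\le\tfrac12d(R_{d,j})^2+O(1/H_j).\tag{22}$$
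So $u_j$ is bounded in $L^2$, and $R_j(1)R_{d,j}^\top\to\mathrm{Id}$. By (7), $S_j\succeq w_j\mathrm{Id}$ for large $j$. Thus Lemma III.1 applies.

*Step 2: convergence of the trajectories.* By (10), stationarity means $\mathbb Iu_j=\Pi_j(R_j^\top p_j)$. The $L^2$ bound gives $|R_j(t)-R_j(s)|\le c|t-s|^{1/2}$, with $c$ independent of $j$. Therefore
$$|\mathbb Iu_j-R_j^\top p_j|\le cH_j^{-1/2}|p_j|$$
pointwise. Since $|R_j^\top p_j|=|p_j|$ and $u_j$ is bounded in $L^2$, the sequence $p_j$ is bounded.

By the Arzelà–Ascoli theorem, along a subsequence $p_j\to p$ and $R_j\to R$ uniformly. Then $u_j\to\mathbb I^{-1}R^\top p$ uniformly. So $R$ is a free motion with momentum $p$ and $R(1)=R_d$. By (22), it is an optimal maneuver. We work along this subsequence from now on.

*Step 3: the upper bound.* Fix a sign, and let $v_j$ maximize $\pm N_j$ subject to $M_j(v_j)=1$. The functions $\zeta_j(t)=\int_0^tR_jv_j\,ds$ are bounded in $H^1$, and $|\zeta_j(1)|^2\le1/w_j$.

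Pass to a further subsequence that realizes $\limsup\pm N_j(v_j)$ and along which $\zeta_j\to\zeta$ uniformly and weakly in $H^1$. Then $\zeta\in H_0^1$, and $v_j\to R^\top\dot\zeta$ weakly in $L^2$. Lower semicontinuity gives $M(\zeta)\le1$, while $N_j(v_j)\to N(\zeta)$. Since $\lambda_\pm(R)\ge0$,
$$\limsup_j\ \max_{v\ne0}\frac{\pm N_j(v)}{M_j(v)}=\pm N(\zeta)\le\lambda_\pm(R).$$

*Step 4: the lower bound.* Take $\zeta\in H_0^1\setminus\{0\}$ and put $v=R^\top\dot\zeta$. We have
$$\int_0^1R_j\,\Pi_jv\,dt\to\zeta(1)=0,\qquad\int_0^1R_j\,\Pi_j(R_j^\top)\,dt\to\mathrm{Id}.$$
So there are vectors $y_j\to0$ such that the step functions $v_j=\Pi_jv+\Pi_j(R_j^\top)y_j$ satisfy $\int_0^1R_jv_j\,dt=0$. The terminal term of $M_j(v_j)$ then vanishes. Since $v_j\to v$ in $L^2$, we get $M_j(v_j)\to M(\zeta)$ and $N_j(v_j)\to N(\zeta)$. Taking the supremum over $\zeta$ gives
$$\liminf_j\ \max_{v\ne0}\frac{\pm N_j(v)}{M_j(v)}\ge\lambda_\pm(R).$$
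∎

## Appendix B: Proof of the Sign Property (18)

Extend the free motion to all real times. Euler's equations are
$$\dot P_1=(a_3-a_2)P_2P_3,\qquad\dot P_2=(a_1-a_3)P_3P_1,\qquad\dot P_3=(a_2-a_1)P_1P_2.$$
They give
$$\ddot P_1+\psi P_1=0,\qquad\psi=(a_2-a_3)\big[(a_1-a_3)P_3^2-(a_1-a_2)P_2^2\big].\tag{23}$$
We need two properties of this equation.

First, $|P|=1$ implies
$$\psi\le(a_2-a_3)(a_1-a_3)\le a_3^2.$$
The last inequality is equivalent to $I_3\le I_1+I_2$. By Sturm's comparison theorem, either $P_1\equiv0$ or its zeros are at least $\pi I_3$ apart.

Second, the two conservation laws give
$$\begin{aligned}(a_2-a_3)P_2^2&=h-a_3-(a_1-a_3)P_1^2,\\(a_2-a_3)P_3^2&=a_2-h+(a_1-a_2)P_1^2.\end{aligned}$$
So (23) is an autonomous equation $\ddot P_1=f(P_1)$, with $f$ an odd polynomial. By uniqueness, $P_1$ is odd about each of its zeros and even about each of its critical points.

By (17), $\dot\chi=G(P_1)$, where $G$ is odd and nonnegative on $[0,1)$. Fix $t\in[0,\pi I_3]$. If $P_1\equiv0$, or if $P_1$ has no zero in $[0,t]$, then (18) is immediate.

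Otherwise let $t_0\in[0,t]$ be a zero, and put $x(s)=P_1(t_0+s)$. Then $x$ is odd and $x'(0)\ne0$. Replacing $P_1$ by $-P_1$ changes the sign of both factors in (18), so we may assume $x'(0)>0$.

If $x$ has no positive critical point, it is increasing on $[0,\infty)$, and we set $s_*=\infty$. If it has one, let $s_*/2$ be the first. Then $x$ increases on $[0,s_*/2]$ and $x(s_*-s)=x(s)$, so $s_*$ is the first positive zero of $x$. In both cases $s_*\ge\pi I_3$, and $x$ is nonnegative between $0$ and $s_*$.

Put $s_1=t_0$ and $s_2=t-t_0$. These are nonnegative, and $s_1+s_2\le s_*$. Since $x$ and $G$ are odd,
$$\chi(t)=\int_{s_1}^{s_2}G(x(s))\,ds,\qquad P_1(0)+P_1(t)=x(s_2)-x(s_1).$$
If $s_1\le s_2$, then $s_1\le s_2\le s_*-s_1$, and both quantities are nonnegative. If $s_2\le s_1$, the same argument shows that both are nonpositive. This proves (18). ∎
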